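\documentclass[leqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\bc}{\bar c}
\newcommand{\bu}{\bar u}
\newcommand{\bmu}{\bar\mu}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\Null}{Null}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title[Elementary proofs for PLQ convex-composite optimization]{Elementary Proofs of KKT Subregularity and Quadratic Convergence in Piecewise Linear-Quadratic Convex-Composite Optimization}
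\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Convex-composite optimization, piecewise linear-quadratic functions, Newton's method, strong metric subregularity, active manifolds}

\begin{abstract}
Burke and Engle proved two principal theorems on minimizing $h(c(x))$ with $h$ convex and piecewise linear-quadratic and $c$ smooth. One characterizes strong metric subregularity of the KKT mapping. The other gives uniqueness, active manifold identification, and quadratic convergence for the Newton iterates. We give short, self-contained proofs of both by examining the graph of $\partial h$. For the first, tangent directions to this graph generate segments within it. For the second, strict complementarity makes the graph locally affine, so the iteration is the classical Newton method for one smooth equation. The proofs use only Taylor's formula, compactness, and basic convexity. The second needs neither the nondegeneracy condition of Burke and Engle nor an interior point of $\dom h$.
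\end{abstract}
\maketitle

\section{Introduction}
Our subject is the local analysis of the problem
\begin{equation}\tag{$\mathbf P$}\label{P}
\operatorname*{minimize}_{x\in\R^n}\quad f(x):=h(c(x)),
\end{equation}
in which $c:\R^n\to\R^m$ is of class $\mathcal C^2$ and $h:\R^m\to\R\cup\{+\infty\}$ is convex and piecewise linear-quadratic (PLQ). Nonlinear programs and minimax problems have this form. Given a primal-dual pair $(x^k,y^k)$, Newton's method forms the subproblem
\begin{equation}\tag{$\mathbf P_k$}\label{Pk}
\operatorname*{minimize}_{d\in\R^n}\quad \phi_k(d):=h(c(x^k)+\nabla c(x^k)d)+\tfrac12\ip{d}{H_kd},
\end{equation}
where $H_k:=\sum_i y_i^k\nabla^2c_i(x^k)$. The next pair is obtained from its optimality conditions
\begin{equation}\label{newton}
H_k(x^{k+1}-x^k)+\nabla c(x^k)^\top y^{k+1}=0,\qquad
y^{k+1}\in\partial h\big(c(x^k)+\nabla c(x^k)(x^{k+1}-x^k)\big).
\end{equation}

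Local rates for this iteration go back to Robinson \cite{Rob} for nonlinear programs and to Womersley \cite{Wom} for finite polyhedral $h$. For polyhedral $h$, Cibulka, Dontchev, and Kruger \cite{CDK} related second-order sufficiency to strong metric subregularity of the Karush--Kuhn--Tucker (KKT) mapping. Burke and Engle extended both results to the PLQ class \cite[Theorems 5.1 and 7.3]{BE}. Their subregularity theorem uses Rockafellar's second-order calculus \cite{Roc,RW}. For the convergence theorem they develop partial smoothness for PLQ functions, apply the coderivative criterion to a separate generalized equation for each active piece, and then show that the resulting Newton steps agree.

Both theorems have been revisited. Mohammadi, Mordukhovich, and Sarabi \cite[Theorem 8.2]{MMS} simplified the proof of the first, using proto-derivatives and a dual characterization of multiplier uniqueness. Sarabi \cite[Theorem 5.4]{Sar}, following Bonnans \cite{Bon}, obtained the rate of convergence from second-order sufficiency and multiplier uniqueness alone. That analysis rests on a reduction lemma, a theory of noncritical multipliers, and a separate solvability argument for \eqref{Pk}. Its hypotheses are too weak to imply identification, and we do not reprove it. Hang and Sarabi \cite{HS} treat a stabilized iteration.

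We prove the two theorems of \cite{BE} without second subderivatives, proto-derivatives, coderivatives, or stability theorems for generalized equations. For subregularity, a failure of the estimate produces a segment in $\gph\partial h$. Differentiating a quadratic in one variable along that segment gives a contradiction. For convergence, complementary slackness shows that $\gph\partial h$ is locally the zero set of an affine map $E$. An affine map commutes with linearization, so \eqref{newton} is exactly the classical Newton iteration for
\[
\nabla c(x)^\top y=0,\qquad E(c(x),y)=0.
\]
Existence, uniqueness, and the rate then follow from the invertibility of one matrix.

The ingredients have precedents. Lemma \ref{lem:segment} is a consequence of the known piecewise polyhedrality of $\partial h$ \cite[Proposition 12.30]{RW}; compare \cite[Theorem 2.3]{Sar}. The normalization argument in Section \ref{sec:sub} is standard in nonlinear programming \cite{Bon}, and the penalty argument there adapts the method of McShane \cite{McS} and Hestenes \cite{Hes}. Reduction to equations under strict complementarity is also classical \cite{Rob}. Closest to Lemma \ref{lem:flat} are the local description of the subdifferential graph of a partly smooth function (see \cite{Lew,LZ} and \cite[Corollary 6.5]{LW}) and the polyhedral results of Hang, Jung, and Sarabi \cite{HJS}. We verify the description directly, so partial smoothness never has to be established.

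Sections \ref{sec:not} and \ref{sec:plq} contain notation and three elementary lemmas. Section \ref{sec:sub} proves the subregularity theorem. Sections \ref{sec:man} and \ref{sec:newton} prove the convergence theorem and use only Lemma \ref{lem:basic} from the earlier results. The appendix matches our hypotheses with those of \cite{BE}.

\section{Notation}\label{sec:not}
Norms are Euclidean. Inequalities and absolute values of vectors are taken componentwise, and $A^\dagger$ is the Moore--Penrose inverse of $A$. For a convex set $C$, we write $\ri C$ for its relative interior and
\[
N(z\,|\,C):=\{v\mid \ip{v}{z'-z}\le0\text{ for all }z'\in C\}
\]
for its normal cone at $z\in C$. When $C$ is a polyhedron, this is the polyhedral cone generated by the outer normals of the inequalities active at $z$. Checking those inequalities also shows that, for a polyhedron $C$,
\begin{equation}\label{feas}
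z^i\in C,\quad t_i\searrow0,\quad (z^i-z)/t_i\to w
\quad\Longrightarrow\quad z+tw\in C\text{ for all small }t\ge0.
\end{equation}
The one-sided directional derivatives of $h$ at $z\in\dom h$ are
\[
h'(z;w):=\lim_{t\searrow0}\frac{h(z+tw)-h(z)}{t},\qquad
h''(z;w):=\lim_{t\searrow0}\frac{h(z+tw)-h(z)-th'(z;w)}{t^2/2},
\]
the second being used only when the first is finite. A point $\bx\in\dom f$ is a \emph{strong local minimizer} of $f$ if, for some $\gamma>0$, we have $f(x)\ge f(\bx)+\gamma\norm{x-\bx}^2$ for all $x$ near $\bx$.

We put $H(x,y):=\sum_i y_i\nabla^2c_i(x)$. At the reference pair $(\bx,\by)$ we abbreviate
\[
\bc:=c(\bx),\qquad J:=\nabla c(\bx),\qquad \bar H:=H(\bx,\by).
\]

\section{First- and Second-Order Theory of PLQ Compositions}\label{sec:plq}
\begin{definition}[PLQ functions]
A proper function $h$ is PLQ if $\dom h$ is a union of finitely many polyhedra $C_j$, on each of which $h$ equals a quadratic $q_j$. We write $Q_j:=\nabla^2q_j$ and $\cK(z):=\{j\mid z\in C_j\}$. For each $C_j$ we fix a finite system of defining linear inequalities with nonzero normals.
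\end{definition}

The pieces are closed, so $\cK(z')\subset\cK(z)$ for $z'$ near $z$, and $h$ is lower semicontinuous. Since $h$ is also convex, $\gph\partial h$ is closed. The following formulas are standard \cite{RW}.

\begin{lemma}\label{lem:basic}
Let $z\in\dom h$ and $w\in\R^m$.
\begin{enumerate}[label=(\alph*)]
\item If $z+tw\in C_j$ for all small $t\ge0$, then $h'(z;w)=\ip{\nabla q_j(z)}{w}$, $h''(z;w)=\ip{w}{Q_jw}$, and
\[
h(z+tw)=h(z)+th'(z;w)+\tfrac12t^2h''(z;w)\quad\text{for all small }t\ge0.
\]
If there is no such $j$, then $h'(z;w)=+\infty$.
\item $y\in\partial h(z)$ if and only if $y-\nabla q_j(z)\in N(z\,|\,C_j)$ for every $j\in\cK(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each set $\{t\ge0\mid z+tw\in C_j\}$ is a closed interval, possibly empty. So either an initial segment of the ray lies in one piece, where $h=q_j$, or $h(z+tw)=+\infty$ for all small $t>0$. This gives (a). By convexity, $y\in\partial h(z)$ means that $\ip{y}{w}\le h'(z;w)$ for all $w$. By (a) it suffices to test $w\in C_j-z$ for $j\in\cK(z)$, which gives (b).
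\end{proof}

\begin{lemma}[Segments in the graph]\label{lem:segment}
Suppose $y^i\in\partial h(z^i)$, $t_i\searrow0$, and $(z^i-\bc,\,y^i-\by)/t_i\to(w,v)$. Then $\by+tv\in\partial h(\bc+tw)$ for all small $t\ge0$, and
\[
h'(\bc;w)=\ip{\by}{w},\qquad h''(\bc;w)=\ip{v}{w}.
\]
\end{lemma}
\begin{proof}
Divide $\dom h$ into finitely many cells according to which defining inequalities of the pieces are slack, active, or violated. On each cell, $\cK(z)$ and the cones $N(z\,|\,C_j)$ are constant. By Lemma \ref{lem:basic}(b), the part of $\gph\partial h$ over a cell is therefore given by finitely many weak and strict linear inequalities. Taking closures shows that $\gph\partial h$ is a finite union of polyhedra. One of them contains a subsequence of $(z^i,y^i)$, so \eqref{feas} gives the first claim.

For small $t>0$, the function $t\mapsto h(\bc+tw)$ thus has the subgradient $\ip{\by+tv}{w}$. By Lemma \ref{lem:basic}(a) its derivative is $h'(\bc;w)+th''(\bc;w)$. Comparing coefficients finishes the proof.
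\end{proof}

\begin{definition}[Multipliers and second-order sufficiency]
For $\bx\in\dom f$, let
\[
M(\bx):=\partial h(\bc)\cap\Null(J^\top),\qquad D(\bx):=\{d\mid h'(\bc;Jd)\le0\}.
\]
The \emph{second-order sufficient condition} for $\by\in M(\bx)$ is
\begin{equation}\tag{SOSC}\label{sosc}
h''(\bc;Jd)+\ip{d}{\bar Hd}>0\quad\text{for all }d\in D(\bx)\setminus\{0\}.
\end{equation}
\end{definition}

The next fact is classical \cite{Roc}, and we include the usual direct argument.

\begin{lemma}\label{lem:growth}
If $\by\in M(\bx)$ satisfies \eqref{sosc}, then $\bx$ is a strong local minimizer of $f$.
\end{lemma}
\begin{proof}
Otherwise there are $t_i\searrow0$ and unit vectors $d^i\to d$ such that $x^i:=\bx+t_id^i$ satisfies $f(x^i)\le f(\bx)+o(t_i^2)$. We may assume that all $c(x^i)$ lie in one piece $C_j$, which then contains $\bc$. With $w^i:=(c(x^i)-\bc)/t_i\to Jd$, we have
\[
t_i\ip{\nabla q_j(\bc)}{w^i}+\tfrac12t_i^2\ip{w^i}{Q_jw^i}\le o(t_i^2).
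\]
Dividing by $t_i$ gives $d\in D(\bx)$, by \eqref{feas} and Lemma \ref{lem:basic}(a). By Lemma \ref{lem:basic}(b), the first term is at least $\ip{\by}{c(x^i)-\bc}=\frac12t_i^2\ip{d}{\bar Hd}+o(t_i^2)$. Dividing by $t_i^2$ now contradicts \eqref{sosc}.
\end{proof}

\section{Strong Metric Subregularity}\label{sec:sub}
\begin{definition}[KKT mapping]
The KKT mapping of \eqref{P} is $g+G$, where
\[
g(x,y):=\big(\nabla c(x)^\top y,\,-c(x)\big),\qquad G(x,y):=\{0\}\times(\partial h)^{-1}(y).
\]
For $\by\in M(\bx)$, it is \emph{strongly metrically subregular} at $(\bx,\by)$ for $0$ if there is $\kappa>0$ such that
\begin{equation}\label{subreg}
\norm{(x-\bx,\,y-\by)}\le\kappa\,\norm{(\nabla c(x)^\top y,\,z-c(x))}
\end{equation}
for all $(x,y)$ near $(\bx,\by)$ and all $z$ with $y\in\partial h(z)$.
\end{definition}

The following is \cite[Theorem 5.1]{BE}. The basic constraint qualification assumed there is not needed as a separate hypothesis.

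\begin{theorem}\label{thm:sub}
For $\by\in M(\bx)$, these two statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $M(\bx)=\{\by\}$ and \eqref{sosc} holds.
\item $\bx$ is a strong local minimizer of $f$, and $g+G$ is strongly metrically subregular at $(\bx,\by)$ for $0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). By Lemma \ref{lem:growth}, only \eqref{subreg} remains to be shown. If it fails, there are $x^i$, $z^i$, and $y^i\in\partial h(z^i)$ with
\[
0<t_i:=\norm{(x^i-\bx,\,y^i-\by)}\to0,\qquad
\nabla c(x^i)^\top y^i=o(t_i),\qquad z^i-c(x^i)=o(t_i).
\]
Along a subsequence, $(x^i-\bx,\,y^i-\by)/t_i$ tends to a unit vector $(d,v)$. Then $\bar Hd+J^\top v=0$ and $(z^i-\bc)/t_i\to Jd$. Lemma \ref{lem:segment} gives
\[
h'(\bc;Jd)=\ip{\by}{Jd}=0,\qquad h''(\bc;Jd)=\ip{v}{Jd}=-\ip{d}{\bar Hd},
\]
so $d=0$ by \eqref{sosc}. Now $J^\top v=0$, and the same lemma gives $\by+tv\in M(\bx)$ for small $t>0$. Hence $v=0$, a contradiction.

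(ii)$\Rightarrow$(i). Taking $(x,z)=(\bx,\bc)$ in \eqref{subreg} shows that $\by$ is isolated in the convex set $M(\bx)$. Thus $M(\bx)=\{\by\}$.

Choose $r>0$ and $0<\gamma<1/\kappa$ such that $f(x)\ge f(\bx)+\gamma\norm{x-\bx}^2$ when $\norm{x-\bx}\le r$. Let $(x^i,z^i)$ minimize the lower semicontinuous function
\[
\Psi_i(x,z):=h(z)+\ip{\by}{c(x)-z}+\tfrac i2\norm{c(x)-z}^2-\tfrac\gamma2\norm{x-\bx}^2
\]
over the closed ball of radius $r$ about $(\bx,\bc)$. We show that $(x^i,z^i)=(\bx,\bc)$ for large $i$.

Since $\Psi_0$ is bounded below on the ball and $\Psi_i(x^i,z^i)\le f(\bx)$, every cluster point $(x,z)$ satisfies $z=c(x)$ and $f(x)-\frac\gamma2\norm{x-\bx}^2\le f(\bx)$. Hence $(x^i,z^i)\to(\bx,\bc)$. For large $i$ the minimizer is interior to the ball, so
\begin{equation}\label{pen}
y^i:=\by+i\,(c(x^i)-z^i)\in\partial h(z^i),\qquad \nabla c(x^i)^\top y^i=\gamma(x^i-\bx).
\end{equation}

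Next, $y^i\to\by$. Otherwise, along a subsequence, there are $\lambda_i\in(0,1]$ with $\lambda_i(y^i-\by)\to v\ne0$, and \eqref{pen} gives $J^\top v=0$. Averaging the subgradient inequalities at $z^i$ and $\bc$ with weights $\lambda_i$ and $1-\lambda_i$ yields, for all $z$,
\[
h(z)\ge h(\bc)+\ip{\by+\lambda_i(y^i-\by)}{z-\bc}+\lambda_i\big[h(z^i)-h(\bc)-\ip{y^i}{z^i-\bc}\big].
\]
The last term has nonnegative lower limit, because $h$ is lower semicontinuous and $\lambda_iy^i$ is bounded. So $\by+v\in M(\bx)$, which is impossible.

We may therefore insert \eqref{pen} in \eqref{subreg} to get
\[
\norm{(x^i-\bx,\,y^i-\by)}\le\kappa\max\{\gamma,1/i\}\,\norm{(x^i-\bx,\,y^i-\by)}.
\]
For large $i$ this forces $(x^i,y^i)=(\bx,\by)$, and then $z^i=\bc$. Fix such an $i$ and let $d\in D(\bx)$. By Lemma \ref{lem:basic}(a) and Taylor's formula for $c$, as $t\searrow0$,
\[
0\le\Psi_i(\bx+td,\,\bc+tJd)-\Psi_i(\bx,\bc)
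\le\tfrac12t^2\big[h''(\bc;Jd)+\ip{d}{\bar Hd}-\gamma\norm{d}^2\big]+o(t^2).
\]
This proves \eqref{sosc}.
\end{proof}

\begin{remark}
Lemma \ref{lem:growth} and the penalty argument serve only to replace Rockafellar's no-gap optimality conditions \cite[Theorems 13.14 and 13.24]{RW}, which \cite{BE} quotes. A reader who grants those conditions needs only Lemmas \ref{lem:basic} and \ref{lem:segment} and the first two paragraphs of the proof.
\end{remark}

\section{The Active Manifold}\label{sec:man}
Let $\bc\in\dom h$. For $j\in\cK(\bc)$, let the columns of $A_j$ be the outer normals of the inequalities of $C_j$ that are active at $\bc$. There may be no such columns. Let $V$ be the open neighborhood of $\bc$ on which all the other inequalities of these pieces hold strictly. Then
\begin{equation}\label{local}
C_j\cap V=\{z\in V\mid A_j^\top(z-\bc)\le0\}\qquad(j\in\cK(\bc)).
\end{equation}

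\begin{assumption}\label{A1}\hfill
\begin{enumerate}[label=(\alph*)]
\item The matrices $A_j^\top$, $j\in\cK(\bc)$, have the same null space $T$.
\item For each $j\in\cK(\bc)$ there is $\bmu_j>0$ with $\by=\nabla q_j(\bc)+A_j\bmu_j$.
\end{enumerate}
\end{assumption}

Part (a) is automatic for the representation used in \cite{BE}, where the $A_j$ differ only in the signs of their columns. Part (b) is strict complementarity.

The \emph{active manifold} is $\cM_{\bc}:=V\cap(\bc+T)$. By \eqref{local} it lies in every $C_j$ with $j\in\cK(\bc)$. The corresponding quadratics thus agree on $\cM_{\bc}$, hence on all of $\bc+T$, and their gradients there differ by elements of $T^\perp$. Consequently the affine set
\[
\Lambda:=\{(z,y)\mid z-\bc\in T,\ \ y-\nabla q_j(z)\in T^\perp\}
\]
is the same for every $j\in\cK(\bc)$. Define affine maps
\[
\mu_j(z,y):=\bmu_j+A_j^\dagger\big(y-\nabla q_j(z)-A_j\bmu_j\big).
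\]
Then $\mu_j(\bc,\by)=\bmu_j$. Since $A_j$ has range $T^\perp$,
\begin{equation}\label{mu}
y-\nabla q_j(z)\in T^\perp\quad\Longrightarrow\quad y-\nabla q_j(z)=A_j\mu_j(z,y).
\end{equation}
We work in the following open neighborhood of $(\bc,\by)$:
\[
\cO:=\{(z,y)\mid z\in V,\ \ \cK(z)\subset\cK(\bc),\ \ \mu_j(z,y)>0\text{ for all }j\in\cK(\bc)\}.
\]

\begin{lemma}[The graph is locally affine]\label{lem:flat}
Let Assumption \ref{A1} hold.
\begin{enumerate}[label=(\alph*)]
\item If $z\in\cM_{\bc}$ and $y\in\partial h(z)$, then $(z,y)\in\Lambda$.
\item $\cO\cap\gph\partial h=\cO\cap\Lambda$.
\item If $(z,y)\in\cO\cap\Lambda$, then $z\in\cM_{\bc}$, the affine hull of $\partial h(z)$ is $y+T^\perp$, and $y\in\ri\partial h(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose $j\in\cK(\bc)$, $z\in C_j\cap V$, and $y\in\partial h(z)$. By Lemma \ref{lem:basic}(b), $y-\nabla q_j(z)$ is normal to $C_j$ at $z$. By \eqref{local}, $z\pm w\in C_j$ for all small $w\in T$. Hence $y-\nabla q_j(z)\in T^\perp$. In particular, (a) holds.

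Let $(z,y)\in\cO\cap\gph\partial h$ and choose $j\in\cK(z)$. By the preceding paragraph and \eqref{mu}, $A_j\mu_j(z,y)$ is normal to $C_j$ at $z$. Testing against $\bc\in C_j$ gives
\[
\ip{\mu_j(z,y)}{A_j^\top(z-\bc)}\ge0.
\]
The first vector is positive and the second is nonpositive, so the second vanishes. Thus $z\in\cM_{\bc}$, and $(z,y)\in\Lambda$ by (a).

Conversely, let $(z,y)\in\cO\cap\Lambda$. Then $z\in\cM_{\bc}$ and $\cK(z)=\cK(\bc)$. For each $j\in\cK(z)$, \eqref{mu} writes $y-\nabla q_j(z)$ as a positive combination of outer normals active at $z$. So $y\in\partial h(z)$ by Lemma \ref{lem:basic}(b), which proves (b). Finally, $\partial h(z)$ lies in $y+T^\perp$ by (a), and it contains a neighborhood of $y$ in that affine set by (b). This proves (c).
\end{proof}

\section{Strong Metric Regularity and Quadratic Convergence}\label{sec:newton}
\subsection{Strictly Complementary Problems}
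\begin{assumption}\label{A2}
Assumption \ref{A1} holds at $\bc=c(\bx)$, and
\begin{enumerate}[label=(\alph*)]
\item $\nabla^2c$ is Lipschitz continuous near $\bx$;
\item $\Null(J^\top)\cap\ri\partial h(\bc)=\{\by\}$;
\item $h''(\bc;Jd)+\ip{d}{\bar Hd}>0$ whenever $d\ne0$ and $Jd\in T$.
\end{enumerate}
\end{assumption}

Let $q$ be any one of the quadratics $q_j$ with $j\in\cK(\bc)$, let $Q$ be its Hessian, and let $\Pi$ be the orthogonal projector onto $T$. Define
\[
E(z,y):=(I-\Pi)(z-\bc)+\Pi\,(y-\nabla q(z)),\qquad
F(x,y):=\begin{pmatrix}\nabla c(x)^\top y\\ E(c(x),y)\end{pmatrix}.
\]
The map $E$ is affine with zero set $\Lambda$. The map $F:\R^{n+m}\to\R^{n+m}$ vanishes at $(\bx,\by)$, and $\nabla F$ is Lipschitz continuous nearby.

\begin{lemma}\label{lem:jac}
Under Assumption \ref{A2}, every $(x,y)$ sufficiently near $(\bx,\by)$ has these properties:
\begin{enumerate}[label=(\alph*)]
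\item $\Null(\nabla c(x)^\top)\cap T^\perp=\{0\}$;
\item for each $j\in\cK(\bc)$, the matrix $H(x,y)+\nabla c(x)^\top Q_j\nabla c(x)$ is positive definite on the subspace $\{d\mid\nabla c(x)d\in T\}$;
\item $\nabla F(x,y)$ is invertible.
\end{enumerate}
\end{lemma}
\begin{proof}
A failure of any of the three properties is witnessed by a unit vector and passes to limits. It therefore suffices to check them at $(\bx,\by)$.

If $v\in\Null(J^\top)\cap T^\perp$, then $\by+tv\in\ri\partial h(\bc)$ for small $t$ by Lemma \ref{lem:flat}(c), so $v=0$ by Assumption \ref{A2}(b). Property (b) is Assumption \ref{A2}(c), because Lemma \ref{lem:basic}(a) gives $h''(\bc;w)=\ip{w}{Q_jw}$ for $w\in T$. For (c), a vector $(d,v)$ in the kernel satisfies
\[
\bar Hd+J^\top v=0,\qquad Jd\in T,\qquad v-QJd\in T^\perp.
\]
Hence $0=\ip{d}{\bar Hd}+\ip{Jd}{v}=\ip{d}{(\bar H+J^\top QJ)d}$. Now (b) gives $d=0$, and then (a) gives $v=0$.
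\end{proof}

\begin{corollary}
Under Assumption \ref{A2}, $g+G$ is strongly metrically regular at $(\bx,\by)$ for $0$. That is, its inverse has a single-valued Lipschitz localization around $0$ for $(\bx,\by)$.
\end{corollary}
\begin{proof}
The inclusion $(p,s)\in(g+G)(x,y)$ says that $\nabla c(x)^\top y=p$ and $y\in\partial h(c(x)+s)$. For $(x,y,p,s)$ near $(\bx,\by,0,0)$, Lemma \ref{lem:flat}(b) turns this into $F(x,y)=(p,\ \Pi Qs-(I-\Pi)s)$. Apply the inverse function theorem.
\end{proof}

We can now prove the convergence theorem, which contains \cite[Theorem 7.3]{BE}.

\begin{theorem}\label{thm:newton}
Let Assumption \ref{A2} hold. There is a ball $\cN$ about $(\bx,\by)$, on which the conclusions of Lemma \ref{lem:jac} hold, such that each $(x^0,y^0)\in\cN$ starts exactly one sequence in $\cN$ satisfying \eqref{newton}. For $k\ge1$ put
\[
z^k:=c(x^{k-1})+\nabla c(x^{k-1})(x^k-x^{k-1}),\qquad \mu^k_j:=\mu_j(z^k,y^k).
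\]
Then, for every $k\ge1$,
\begin{enumerate}[label=(\alph*)]
\item $z^k\in\cM_{\bc}$;
\item $y^k=\nabla q_j(z^k)+A_j\mu_j^k$ and $\mu^k_j>0$ for all $j\in\cK(\bc)$;
\item $y^k\in\ri\partial h(z^k)$;
\item $H_{k-1}(x^k-x^{k-1})+\nabla c(x^{k-1})^\top y^k=0$;
\item $\phi_{k-1}$ has a strong local minimizer at $x^k-x^{k-1}$.
\end{enumerate}
The sequence converges quadratically to $(\bx,\by)$. It is also the only sequence from $(x^0,y^0)$, inside $\cN$ or not, that satisfies \eqref{newton} and (a).
\end{theorem}
\begin{proof}
Write $u=(x,y)$ and $\bu=(\bx,\by)$. For a second pair $u'=(x',y')$ put $z':=c(x)+\nabla c(x)(x'-x)$. Choose a ball $\cN$ about $\bu$ on which Lemma \ref{lem:jac} applies, $\norm{\nabla F(u)^{-1}}$ is bounded by some $\beta$, and $\nabla F$ has a Lipschitz constant $L$. Shrink its radius $r$ so that $\beta Lr\le1$ and $(z',y')\in\cO$ for all $u,u'\in\cN$.

For $u\in\cN$, the classical Newton point $u^+:=u-\nabla F(u)^{-1}F(u)$ satisfies
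\begin{equation}\label{rate}
\norm{u^+-\bu}\le\beta\,\norm{F(\bu)-F(u)-\nabla F(u)(\bu-u)}
\le\tfrac12\beta L\norm{u-\bu}^2\le\tfrac12\norm{u-\bu}.
\end{equation}
So the classical iterates remain in $\cN$ and converge quadratically. Since $E$ is affine,
\[
F(u)+\nabla F(u)(u'-u)=\begin{pmatrix}H(x,y)(x'-x)+\nabla c(x)^\top y'\\ E(z',y')\end{pmatrix}.
\]
Thus $u^+$ is the unique solution $u'\in\R^{n+m}$ of
\begin{equation}\label{linear}
H(x,y)(x'-x)+\nabla c(x)^\top y'=0,\qquad (z',y')\in\Lambda.
\end{equation}
For $u'\in\cN$, Lemma \ref{lem:flat}(b) shows that \eqref{linear} is equivalent to the conditions \eqref{newton} for a step from $u$ to $u'$. For any $u'$ with $z'\in\cM_{\bc}$, those conditions imply \eqref{linear} by Lemma \ref{lem:flat}(a). Induction gives existence and both uniqueness claims. Since $(z^k,y^k)\in\cO\cap\Lambda$, properties (a)--(c) follow from Lemma \ref{lem:flat}(c) and \eqref{mu}. Property (d) is part of \eqref{linear}.

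For (e), put $d:=x^k-x^{k-1}$ and $\hat J:=\nabla c(x^{k-1})$. For all sufficiently small $t>0$ and all unit vectors $e$, either $\phi_{k-1}(d+te)=+\infty$ or $z^k+t\hat Je\in C_j$ for some $j\in\cK(\bc)$. In the latter case $A_j^\top\hat Je\le0$ by (a). Expanding $q_j$ and using (b) and (d), we find
\[
\frac{\phi_{k-1}(d+te)-\phi_{k-1}(d)}{t^2}
=\frac1t\ip{\mu_j^k}{|A_j^\top\hat Je|}+\frac12\ip{e}{(H_{k-1}+\hat J^\top Q_j\hat J)e}.
\]
Consider the right side as a function on the whole unit sphere. Its first term is nonnegative and vanishes only where $\hat Je\in T$. There the second term is positive, by Lemma \ref{lem:jac}(b). So the open sets on which the right side is positive increase as $t\searrow0$ and cover the sphere. By compactness, it has a positive minimum on the sphere for some $t$, and this lower bound persists for smaller $t$. There are finitely many $j$, so (e) follows.
\end{proof}

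\begin{remark}
With $u^k=(x^k,y^k)$, Taylor's formula and \eqref{rate} give $z^k-\bc=O(\norm{u^{k-1}-\bu}^2)$. Since $\mu_j$ is affine, $\mu_j^k-\bmu_j$ is of the same order.
\end{remark}

\subsection{Smooth Problems and Nonlinear Programs}
Suppose $\cK(\bc)=\{j\}$ and $\bc$ is interior to $C_j$. Then $A_j$ has no columns, $T=\R^m$, and $\cM_{\bc}$ is the interior of $C_j$. Lemma \ref{lem:flat}(c) gives $\partial h(z^k)=\{y^k\}$, so Theorem \ref{thm:newton} also covers the smooth case treated separately in \cite[Theorem 7.4]{BE}.

A nonlinear program has a single piece, so Assumption \ref{A1}(a) holds trivially. Write each equality constraint as two inequalities. Every real number is a difference of two positive numbers, so Assumption \ref{A1}(b) restricts only the multipliers of the original active inequalities. Theorem \ref{thm:newton} then gives the classical local convergence theorem for sequential quadratic programming.

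\begin{thebibliography}{99}
\bibitem{Bon} J.~F. Bonnans. Local analysis of Newton-type methods for variational inequalities and nonlinear programming. \emph{Appl. Math. Optim.}, 29:161--186, 1994.
\bibitem{BE} J.~V. Burke and A.~Engle. Strong metric (sub)regularity of KKT mappings for piecewise linear-quadratic convex-composite optimization. arXiv:1805.01073, 2018. Published under an extended title in \emph{Math. Oper. Res.}, 45:1164--1192, 2020. Our numbering refers to the preprint.
\bibitem{CDK} R.~Cibulka, A.~L. Dontchev, and A.~Y. Kruger. Strong metric subregularity of mappings in variational analysis and optimization. \emph{J. Math. Anal. Appl.}, 457:1247--1282, 2018.
\bibitem{HJS} N.~T.~V. Hang, W.~Jung, and M.~E. Sarabi. Role of subgradients in variational analysis of polyhedral functions. arXiv:2207.07470, 2022.
\bibitem{HS} N.~T.~V. Hang and E.~Sarabi. Stabilized SQP method for convex piecewise linear-quadratic composite optimization problems. arXiv:2610.13741, 2026.
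\bibitem{Hes} M.~R. Hestenes. \emph{Optimization Theory: The Finite Dimensional Case}. Wiley, 1975.
\bibitem{Lew} A.~S. Lewis. Active sets, nonsmoothness, and sensitivity. \emph{SIAM J. Optim.}, 13:702--725, 2002.
\bibitem{LW} A.~S. Lewis and C.~Wylie. Active-set Newton methods and partial smoothness. arXiv:1902.00724, 2019.
\bibitem{LZ} A.~S. Lewis and S.~Zhang. Partial smoothness, tilt stability, and generalized Hessians. \emph{SIAM J. Optim.}, 23:74--94, 2013.
\bibitem{McS} E.~J. McShane. The Lagrange multiplier rule. \emph{Amer. Math. Monthly}, 80:922--925, 1973.
\bibitem{MMS} A.~Mohammadi, B.~S. Mordukhovich, and M.~E. Sarabi. Variational analysis of composite models with applications to continuous optimization. arXiv:1905.08837, 2019.
\bibitem{Rob} S.~M. Robinson. Perturbed Kuhn--Tucker points and rates of convergence for a class of nonlinear-programming algorithms. \emph{Math. Programming}, 7:1--16, 1974.
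\bibitem{Roc} R.~T. Rockafellar. Second-order optimality conditions in nonlinear programming obtained by way of epi-derivatives. \emph{Math. Oper. Res.}, 14:462--484, 1989.
\bibitem{RW} R.~T. Rockafellar and R.~J-B Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{Sar} M.~E. Sarabi. Primal superlinear convergence of SQP methods in piecewise linear-quadratic composite optimization. \emph{Set-Valued Var. Anal.}, 30, 2022. arXiv:2007.06187.
\bibitem{Wom} R.~S. Womersley. Local properties of algorithms for minimizing nonsmooth composite functions. \emph{Math. Programming}, 32:69--89, 1985.
\end{thebibliography}

\section{Appendix}
We check that Theorem \ref{thm:newton} contains \cite[Theorem 7.3]{BE}. The five parts of Assumption 2 in that paper correspond to our hypotheses as follows.
\begin{enumerate}[label=(\alph*)]
\item All pieces are defined by one family of hyperplanes. Hence $A_j=AP_j$ for a fixed matrix $A$ and diagonal sign matrices $P_j$. Our Assumption \ref{A1}(a) holds with $T=\Null(A^\top)$.
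\item The map $c$ is $\mathcal C^3$. This implies our Assumption \ref{A2}(a).
\item The matrix $A$ is injective (nondegeneracy). We do not need this. When it holds, the equation in Theorem \ref{thm:newton}(b) determines $\mu_j^k$. So $\mu_j^k$ is the multiplier of \cite{BE}, and uniqueness extends to the triples $(x^k,y^k,\mu^k)$. The initial value $\mu^0$ plays no role.
\item Strict criticality holds, with $\by=\nabla q_j(\bc)+AP_j\bmu_j$ and $\bmu_j>0$. These are our Assumptions \ref{A2}(b) and \ref{A1}(b).
\item The curvature condition on $\Null(A^\top J)$ is our Assumption \ref{A2}(c).
\end{enumerate}
The properties required of the neighborhood in \cite[Theorem 7.3]{BE} are parts (a) and (b) of Lemma \ref{lem:jac}.

Burke and Engle define the active manifold as $\ri C$, where $C:=\bigcap_{j\in\cK(\bc)}C_j$, and they work with $\bc\in\ri C$ \cite[Definition 7.3]{BE}. In that case each inequality active at $\bc$ is an equality throughout $C$. Thus $C=(\bc+T)\cap\operatorname{cl}V$ and $\ri C=(\bc+T)\cap V$, which is our $\cM_{\bc}$.

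The conditions $\bmu_j>0$ and $\bc\in\ri C$ are treated in \cite{BE} as automatic, but they must be read as part of the hypotheses. For the first, take
\[
c(x)=x,\qquad h(z)=\tfrac12z^2+\tfrac12\max\{z,0\}^2,\qquad \bx=\by=0,
\]
with the two half-lines as pieces. All the other hypotheses hold, yet $\bmu_j=0$ and $\mu_j^k=0$ for $k\ge1$, so conclusion (b) fails. For the second, take $h(z)=|z_1|$ on the half-plane $z_2\le0$, with two quadrants as pieces. Then $\bc=0$ is not in $\ri C$.

This reading costs no generality. The Newton sequence started at $(\bx,\by)$ is constant, and for that sequence conclusions (a) and (b) of \cite[Theorem 7.3]{BE} say precisely that $\bc\in\ri C$ and $\bmu_j>0$.
\end{document}
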